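\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\setlist[enumerate,1]{label=\textit{(\roman*)}, topsep=0.3em, itemsep=0.2em}

\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{exa}{Example}

\newcommand{\Sig}{\mathcal{S}}
\newcommand{\XV}{\mathcal{U}}
\newcommand{\NV}{\mathcal{V}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\vio}{\operatorname{vio}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tuple}[1]{\langle #1\rangle}

\begin{document}

\title{\Large\bf Common Knowledge under Hidden Interventions:\\ The Price of Acyclic Causation}
\author{Claude}
\date{Autonomous unpublished manuscript}
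\maketitle

\begin{abstract}
This paper determines how large a causal model must be for its observers to have higher-order knowledge when up to $k$ variables may have been secretly intervened on. We consider recursive models with arbitrary finite ranges and bounded out-degree, and a fixed number of agents who know the causal laws, have no prior information about the exogenous variables, and have no variable that they all observe. For large $k$ and $m$, non-trivial mutual knowledge of order $m$ requires $\Theta(k\cdot\min\{\log k,\log\log m\})$ variables, and this many suffice. For common knowledge the number is $\Theta(k\log k)$, and it is attained with binary variables. The logarithm is due to acyclicity: with feedback, $O(k)$ variables suffice, even if every intervention must have a unique solution. We discuss the relation of these results to pebble games and Byzantine agreement.
\end{abstract}

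\section{Introduction}\label{sec:intro}

Causal models describe how a system responds to interventions, and epistemic logic describes what agents know about a system. Barbero, Schulz, Smets, Vel\'azquez-Quesada and Xie \cite{source} joined the two by giving a causal model an epistemic state. Their agent always knows which intervention takes place. They note that this assumption becomes doubtful when one reasons about other agents, and they name groups of agents and common knowledge as future work.

This paper takes both steps, and finds that they interact with a third feature of the framework: its models are \emph{recursive}, that is, free of causal cycles. Recursiveness turns out to put a precise limit on what a group can know. The following situation shows what is at issue.

\begin{exa}\label{ex:tank}
A float switch in a water tank is wired to lamps in two control rooms. Ada sees the lamps in one room and Bo those in the other. The wiring is commonly known. So is the fact that a technician may have overridden up to $k$ components, without saying which. Ada and Bo must take the same action whatever the technician did, and if he did nothing, their action must match the position of the switch.
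\end{exa}

Coordination of this kind needs common knowledge \cite{HM,FHMV}. If the switch directly drives $2k+1$ lamps in each room, both agents can follow the majority of their lamps, and the position of the switch is common knowledge. But suppose that a component can drive only two others. The signal could be spread through a tree of relays, yet a number of overrides proportional to the height of the tree then makes the task impossible (Proposition~\ref{prop:pebble}). How much can be achieved by a better causal structure?

We answer this up to constant factors, at every order of knowledge. Fix the number of agents and a bound $d\geq2$ on the number of direct effects of a variable. Assume that no variable is observed by everybody, and that nothing is known beforehand about the exogenous variables. For recursive models with at most $n$ variables and arbitrary finite ranges, our main result (Theorem~\ref{thm:main}) has two consequences.
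\begin{itemize}
\item The largest number of hidden interventions that non-trivial common knowledge can survive is $\Theta(n/\log n)$.
\item Above this threshold, for $cn/\log n\leq k\leq n/c$ with $c$ a large constant, the highest attainable order of ``everybody knows that everybody knows\dots'' is $2^{2^{\Theta(n/k)}}$.
\end{itemize}
The impossibility results hold for all structural functions, and even when every agent sees most of the system. The matching constructions need only two agents and two direct effects per variable. We also show that binary variables suffice for common knowledge, and that with feedback it can survive $\Omega(n)$ hidden interventions.

The proofs connect the problem with the pebble game of complexity theory, where the same rates of growth were found in \cite{HPV,PTC,LT}. The impossibility proof adapts the pebbling strategies of \cite{HPV,LT}. The constructions use graphs shaped like those of \cite{PTC,LT}, but they need a different argument, since a sequence of indistinguishable situations need not come from a play of the game. The binary construction adapts the recursive agreement protocol of \cite{BGP,CW}.

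\medskip
\noindent\textbf{Outline}. Section~\ref{sec:standard} recalls causal models, and Section~\ref{sec:motivation} motivates hidden interventions. Section~\ref{sec:models} defines the semantics and Section~\ref{sec:results} presents the theorems. Section~\ref{sec:discussion} compares them with results on pebbling and agreement. The longer proofs are in the appendix.

\section{Causal models and public interventions}\label{sec:standard}

We follow \cite{Pearl,Halpern}, in the notation of \cite{source}. A \emph{signature} $\Sig=\tuple{\XV,\NV,\Ran}$ consists of finite sets of \emph{exogenous} and \emph{endogenous} variables, with a finite non-empty range $\Ran(Z)$ for each variable $Z$. A \emph{valuation} gives each variable a value in its range. A set $\F$ of \emph{structural functions} contains, for each $V\in\NV$, a map $f_V$ from the values of the other variables to $\Ran(V)$. We write $f_V(\A)$ for its value on the valuation $\A$.

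\begin{Def}[Causal graph]
If $f_V$ depends on the argument $X$, then $X$ is a \emph{parent} of $V$, $V$ is a \emph{child} of $X$, and the \emph{causal graph} has an edge from $X$ to $V$. The set $\F$ is \emph{recursive} if this graph is acyclic. Its \emph{out-degree} is the largest number of children of any variable.
\end{Def}

\begin{Def}[Violation]
A variable $V\in\NV$ is \emph{violated} in $\A$ if $\A(V)\neq f_V(\A)$. The set of violated variables is $\vio(\A)$, and $\A$ is \emph{undisturbed} if this set is empty.
\end{Def}

An \emph{intervention} $\vec X{=}\vec x$ fixes the values of some variables. It turns $\A$ into the valuation $\A_{\vec X=\vec x}$ that gives $\vec X$ the values $\vec x$, agrees with $\A$ on the remaining exogenous variables, and violates no variable outside $\vec X$. We call $\F$ \emph{uniquely solvable} if there is always exactly one such valuation, also for empty $\vec X$. Every recursive $\F$ is uniquely solvable. Non-recursive ones will be used only for Theorem~\ref{thm:feedback}.

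An \emph{epistemic causal model} \cite{source} adds a set $\T$ of undisturbed valuations, the ones that its agent regards as possible. An intervention replaces $\T$ by $\T_{\vec X=\vec x}=\{\A_{\vec X=\vec x}\mid\A\in\T\}$. It is \emph{public}: the same intervention is applied to every possibility.

\section{What public interventions leave out}\label{sec:motivation}

A public intervention changes the laws, but the agent knows the new laws as well as she knew the old ones. This suits a thought experiment. It also suits an experiment that she performs herself, and \cite{observing} treats that case by adding observable variables. Ada and Bo are in a different position. They know how the system works when left alone, but they do not know where it has been interfered with, so they cannot rely on any particular equation.

For a single agent this calls for redundant evidence. For a group there is a further difficulty. Ada may consider it possible that one set of variables was overridden, in a way that would lead Bo to consider a second set, which would lead Ada to consider a third. Each hypothesis respects the bound $k$, and yet a long sequence of them can pass through the whole model. Higher-order knowledge depends on whether the causal structure can stop such sequences, or make them long.

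Sequences of this kind are familiar from distributed computing \cite{HM,FL}. Ben-Zvi \cite{BenZvi} describes the message patterns needed for nested and common knowledge in synchronous systems. Kuznets, Prosperi, Schmid and Fruzsa \cite{KPSF} describe those needed for learning of an event when agents may be faulty. These works concern runs of message-passing systems. Our question concerns a single causal model and is quantitative: how many variables does a given order of knowledge cost?

\section{Epistemic causal models with hidden interventions}\label{sec:models}

We give each agent her own observable variables.

\begin{Def}[Model]
A \emph{model with $r$ agents} is a tuple $M=\tuple{\Sig,\F,\Obs_1,\dots,\Obs_r}$, where $\F$ is uniquely solvable and each $\Obs_i$ is a set of variables. Its \emph{size} is the number of variables in $\Sig$. A variable is \emph{public} if it belongs to every $\Obs_i$.
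\end{Def}

Throughout, the initial epistemic state $\T$ is the set of \emph{all} undisturbed valuations. Thus the agents have no prior information about the exogenous variables. When it is commonly known only that at most $k$ variables have been intervened on, the set of possibilities is
\[
\T^k:=\bigcup_{|\vec X|\leq k}\ \bigcup_{\vec x}\ \T_{\vec X=\vec x}.
\]

\begin{Lemma}\label{lem:Tk}
A valuation $\A$ belongs to $\T^k$ if and only if $|\vio(\A)|\leq k$.
\end{Lemma}
\begin{proof}
An intervention on $\vec X$ leaves no variable outside $\vec X$ violated. Conversely, take the undisturbed valuation with the same exogenous values as $\A$, and set the variables of $\vio(\A)$ to their values in $\A$. By unique solvability the result is $\A$.
\end{proof}

\begin{Def}[Language and semantics]
Formulas are given by
\[
\phi::=Z{=}z\mid\neg\phi\mid\phi\wedge\phi\mid K_i\phi\mid C\phi .
\]
We write $E\phi$ for $\bigwedge_iK_i\phi$ and $E^m$ for the $m$-fold iteration of $E$. Formulas are evaluated at $\A\in\T^k$, with the usual clauses for atoms and connectives and with
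\begin{center}
\begin{tabular}{l@{\quad iff\quad}l}
$M,\A\models_k K_i\phi$ & $M,\B\models_k\phi$ for all $\B\in\T^k$ that agree with $\A$ on $\Obs_i$,\\
$M,\A\models_k C\phi$ & $M,\A\models_k E^m\phi$ for all finite $m\geq1$.
\end{tabular}
\end{center}
We also write $E^\infty$ for $C$.
\end{Def}

Some formulas, such as the one saying that at most $k$ variables are violated, are always common knowledge. We ask for a formula that carries some information about the undisturbed system.

\begin{Def}[Sustaining knowledge]\label{def:sustain}
Let $1\leq m\leq\infty$. The model $M$ \emph{sustains order $m$ against $k$ interventions} if there are a formula $\phi$ and undisturbed valuations $\A,\B$ with $M,\A\models_kE^m\phi$ and $M,\B\not\models_k\phi$. For $m=\infty$ we say that $M$ \emph{sustains common knowledge}.
\end{Def}

A \emph{$k$-chain of length $t$} is a sequence $\A_0,\dots,\A_t$ in $\T^k$ in which each two consecutive valuations agree on the observables of some agent.

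\begin{Prop}\label{prop:chain}
$M$ sustains order $m$ against $k$ interventions if and only if some two undisturbed valuations are not joined by any $k$-chain of length at most $m$.
\end{Prop}
\begin{proof}
Unfolding the clauses, $E^m\phi$ holds at $\A$ exactly when $\phi$ holds at the end of every $k$-chain of length at most $m$ from $\A$. The set of these endpoints is defined by a Boolean formula, because the signature is finite.
\end{proof}

In particular, $M$ sustains common knowledge exactly when the agents can choose actions, as functions of their observations, that coincide throughout $\T^k$ and are not constant on the undisturbed valuations. Indeed, such an action must be constant along chains, and every function that is constant along chains is determined by the observations of each agent. This is the coordination asked for in Example~\ref{ex:tank}.

\section{The price of mutual and common knowledge}\label{sec:results}

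Logarithms are to base $2$, and $\log\log\infty=\infty$.

\begin{Theorem}\label{thm:main}
Fix $d\geq2$ and $r\geq2$. For $k\geq2$ and $2r\leq m\leq\infty$, the least size of a recursive model with $r$ agents, out-degree at most $d$ and no public variable that sustains order $m$ against $k$ interventions is
\[
\Theta\big(k\cdot\min\{\log k,\ \log\log m\}\big).
\]
The implied constants depend only on $d$ and $r$.
\end{Theorem}

The argument has two parts. The first shows that in a model that is too small, knowledge of high order collapses. It also allows a limited number of public variables.

\begin{Theorem}[Collapse]\label{thm:collapse}
Let $M$ be a recursive model of size $n$ with $r$ agents, out-degree at most $d$ (where $d\geq1$) and at most $k/6$ public variables. Suppose that
\[
1\leq k\leq n\leq\frac{k}{96d}\log\frac{k}{8d}.
\]
Let $\A$ and $\B$ agree on the public variables and have at most $k/6$ violated variables each. Then they are joined by a $k$-chain of length at most $r\cdot2^{2^{100dn/k}}$.
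\end{Theorem}
\begin{proof}
See Appendix~\ref{app:collapse}.
\end{proof}

So whatever is common knowledge at $\A$ is true at every such $\B$, regardless of what the agents privately see. To obtain the chain, we carry the difference between $\A$ and $\B$ through the model from causes to effects, while keeping few variables violated at any time.

The second part builds models in which this is slow or impossible. For a valuation $\A$, let $\phi_\A$ be a Boolean formula saying that at least half of the exogenous variables have the values that they have in $\A$.

\begin{Theorem}[Construction]\label{thm:construction}
For all $k\geq2$ and $4\leq m\leq\infty$ there is a recursive model $M$ of size $O(k\cdot\min\{\log k,\log\log m\})$, with two agents, out-degree at most $2$, no public variable and a non-empty set of exogenous variables, all binary, such that
\[
M,\A\models_kE^m\phi_\A\qquad\text{for every }\A\in\T^k.
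\]
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:construction}.
\end{proof}

This knowledge is present at every valuation in $\T^k$, so also when the interventions have really occurred. The model consists of two smaller copies of itself in series. Roughly, a chain must traverse the whole second copy in order to advance one step in the first, so each level of the construction squares the length of the chain.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, take the model of Theorem~\ref{thm:construction} and give any further agents the observables of agent $2$. If $\A$ is undisturbed, then $\phi_\A$ is false at the undisturbed valuation in which all exogenous values are reversed. So the model sustains order $m$.

For the lower bound, let a model of size $n$ have the stated properties. If $n\leq k$, all valuations are in $\T^k$. Any two are then joined by a chain of length $r$: assign each variable to an agent who does not observe it, and in step $i$ change those assigned to agent $i$. Hence $n>k$. By Proposition~\ref{prop:chain} and Theorem~\ref{thm:collapse}, either $96dn>k\log(k/8d)$ or $m<r\cdot2^{2^{100dn/k}}$. Since $n>k$, the first gives $k\log k\leq(96d+\log8d)\,n$, and the second gives $k\log\log m\leq(100d+\log r)\,n$.
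\end{proof}

The endogenous variables in Theorem~\ref{thm:construction} have very large ranges. Common knowledge does not need them.

\begin{Theorem}[Binary variables]\label{thm:binary}
For every $k\geq2$ there is a recursive model of size $O(k\log k)$, with two agents, out-degree at most $2$, no public variable and only binary variables, that sustains common knowledge against $k$ interventions.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:binary}.
\end{proof}

Finally, the factor $\log k$ is a consequence of recursiveness.

\begin{Theorem}[Feedback]\label{thm:feedback}
For every $k\geq1$ there is a uniquely solvable model of size $O(k)$, with two agents, out-degree at most $2$ and no public variable, that sustains common knowledge against $k$ interventions.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:feedback}.
\end{proof}

The other assumptions of Theorem~\ref{thm:main} cannot be dropped either. The value of a public variable is always common knowledge. Without a bound on the out-degree, the direct wiring for Example~\ref{ex:tank} uses only $4k+3$ variables. Prior information can replace that wiring: it is enough that $4k+2$ exogenous variables, divided equally between two agents, are known to have been equal before the intervention.

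\section{Discussion}\label{sec:discussion}

We now compare the results with the two bodies of work that are closest to them.

The first concerns the \emph{pebble game}. We play it on the causal graph, against the direction of the edges. A pebble may be placed on a variable when all its children carry pebbles, and it may be removed at any time. The \emph{pebbling number} is the least $p$ such that each variable can be pebbled, starting from the empty board, with at most $p$ pebbles in use at once. For graphs of size $n$ and bounded out-degree, Hopcroft, Paul and Valiant \cite{HPV} proved that it is $O(n/\log n)$, and Paul, Tarjan and Celoni \cite{PTC} that this is tight. Lengauer and Tarjan \cite{LT} proved that with $p$ pebbles, above this threshold, the worst-case number of moves is $p\cdot2^{2^{\Theta(n/p)}}$. The link with knowledge is that a play, read backwards, gives a chain.

\begin{Prop}\label{prop:pebble}
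A recursive model with no public variable and with pebbling number at most $k$ does not sustain common knowledge against $k$ interventions.
\end{Prop}
\begin{proof}
It suffices to join undisturbed valuations $\A$ and $\B$ that differ on just one exogenous variable $U$. Take a play with at most $k$ pebbles that ends by pebbling $U$. Exogenous variables are nobody's children, so we may assume that none is pebbled earlier. Start at $\A$ and undo the moves in reverse order. To undo the last move, give $U$ the value $\B(U)$. To undo a placement on $V$, give $V$ the value currently prescribed by $f_V$. To undo a removal, change nothing. At every stage, each violated variable carries a pebble. So we stay in $\T^k$ and end at $\B$. Each step changes at most one variable, and some agent does not observe that variable.
\end{proof}

This gives stronger limits for particular graphs. If the out-degree is at most $d$ and every directed path has at most $L$ edges, then pebbling children one after another uses at most $dL+1$ pebbles. Common knowledge without public variables therefore needs a causal path of length at least $k/d$, which is why the tree of relays in Section~\ref{sec:intro} fails. Planar graphs of bounded out-degree have pebbling number $O(\sqrt n)$ \cite{LipT}, so they need $\Omega(k^2)$ variables.

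Theorem~\ref{thm:collapse} rests on a version of the strategies of \cite{HPV,LT} in which many variables move at once. In the other direction, lower bounds for pebbling do not yield Theorem~\ref{thm:construction}. A step of a chain may change any number of variables, and a changed variable may later return to its old value. The pebbling arguments use the fact that whatever is pebbled during an interval of time is also pebbled during every larger interval, and differences between valuations have no such property. Lemma~\ref{lem:rigid} uses only the triangle inequality in its place. Conversely, Theorem~\ref{thm:construction} and Proposition~\ref{prop:pebble} together imply the lower bound of \cite{PTC}.

The second body of work concerns \emph{Byzantine agreement}. The coordination task of Section~\ref{sec:models} is a causal analogue of Lamport's weak agreement problem \cite{Lamport}, and the need for long causal paths parallels the lower bound on rounds in \cite{FL}. The faults are counted differently. A faulty processor may corrupt all its messages in all rounds, and the communication needed is then quadratic in the number of faults \cite{DR}. An intervention corrupts one value, which all children of the variable read alike. Theorem~\ref{thm:binary} carries over the recursive protocol of Berman, Garay and Perry \cite{BGP} and of Coan and Welch \cite{CW}. It replaces complete communication by expanders, as was done for other agreement problems in \cite{DPPU,MR}. Theorem~\ref{thm:collapse} shows that, among recursive models of bounded out-degree without public variables, the resulting size is optimal up to a constant factor.

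\section{Conclusions}

We have extended epistemic causal models to groups of agents who do not know which interventions took place. For recursive models of bounded out-degree, without public variables or prior information, we have found the size needed for each order of knowledge up to constant factors. Every fixed order can survive hidden interventions on a constant fraction of the variables. Common knowledge cannot, although it can once feedback is allowed. The restriction to acyclic causation thus has an epistemic cost that appears only at unbounded orders of knowledge.

The constants in our proofs are large, and we have not tried to improve them. Two questions remain open. We do not know whether binary variables attain the bound of Theorem~\ref{thm:main} for all finite $m$; Theorem~\ref{thm:binary} gives this only when $\log\log m=\Omega(\log k)$. We also do not know whether Proposition~\ref{prop:pebble} has an approximate converse for each individual graph, which would give a graphical criterion for common knowledge.

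\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:collapse}}\label{app:collapse}

Put
\[
q=\frac{dn}{k},\qquad h=\lfloor96q\rfloor,\qquad
b=\Big\lfloor\frac{k}{8d\,2^h}\Big\rfloor,\qquad
\ell=\Big\lceil\frac n{2^h}\Big\rceil,\qquad R=\Big\lceil\frac\ell b\Big\rceil+1 .
\]
The hypotheses give $q\geq1$ and $2^h\leq k/(8d)\leq n$. Hence $b\geq1$, $b\geq k/(16d\,2^h)$ and $\ell\,2^h\leq2n$. It follows that $\ell/b\leq32q$ and $R\leq34q$.

We first give every variable an equation that $\B$ satisfies. Let $g_Z$ be the constant $\B(Z)$ if $Z$ is exogenous or belongs to $\vio(\B)$, and let $g_Z=f_Z$ otherwise. A variable $Z$ is \emph{settled} in a valuation if it has the value that $g_Z$ prescribes there. By induction along the causal graph, $\B$ is the only valuation that agrees with $\B$ on the public variables and in which all other variables are settled.

List the non-public variables so that parents precede children. Pad the list to length $\ell\,2^h$ with isolated one-valued dummy variables, which are always settled. Halving the list repeatedly gives \emph{blocks}; a block of \emph{height} $j\leq h$ has length $\ell\,2^j$. For such a block $J$, let $\mu(J)$ be $d|J|$ plus the number of edges inside $J$, so that
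\[
d|J|\leq\mu(J)\leq2d|J| .
\]
Define
\[
p(J)=\frac{6\,\mu(J)}{j+6}+(2^j-1)\,db .
\]

\begin{Lemma}[Repair]\label{lem:repair}
For every block $J$ of height $j$ and every valuation $\A_0$ there is a sequence $\A_0,\dots,\A_t$ with $t\leq R^{2^j}-1$ such that
\begin{enumerate}
\item each step changes at most $b$ variables, all of them in $J$;
\item every variable of $J$ is settled in $\A_t$;
\item for each $i$, at most $p(J)$ variables of $J$ are settled in $\A_0$ and unsettled in $\A_i$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Call such a sequence a \emph{repair} of $J$, and call the variables counted in \textit{(iii)} \emph{newly unsettled}. We use induction on the height.

For height $0$, go through $J$ in order and give each variable the value currently prescribed for it. Group these changes into steps of at most $b$ variables. This takes at most $R-1$ steps, and \textit{(iii)} holds because $|J|\leq\mu(J)=p(J)$.

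Let $J$ have height $j+1$, with first half $J_1$ and second half $J_2$. Whether a variable of $J_1$ is settled does not depend on the values in $J_2$. Let $c$ be the number of edges from $J_1$ to $J_2$, and put $\mu=\mu(J)=\mu(J_1)+\mu(J_2)+c$. The numbers $\mu(J_1)$ and $\mu(J_2)$ are within a factor $2$ of each other, so each is at most $2\mu/3$. Put $T=R^{2^j}-1$. We may use $T^2+2T$ steps.

\smallskip\noindent\textbf{Case $c\leq\mu/(j+7)$.}
Repair $J_1$ and then $J_2$. This takes at most $2T$ steps. During the first repair, at most $c$ variables of $J_2$ become unsettled, since each of them needs a parent in $J_1$. During the second, $J_1$ stays settled. So the number of newly unsettled variables never exceeds
\[
c+\max\{p(J_1),p(J_2)\}\leq\frac{\mu}{j+7}+\frac{4\mu}{j+6}+(2^j-1)db\leq p(J),
\]
where we used $4/(j+6)\leq5/(j+7)$.

\smallskip\noindent\textbf{Case $c>\mu/(j+7)$.}
First repair $J_2$. Then carry out the steps of a repair of $J_1$, and after each of them repair $J_2$ again. This takes at most $T+T(1+T)$ steps. Just before a step in $J_1$, all of $J_2$ is settled, and the step unsettles at most $db$ of its variables. So the number of newly unsettled variables never exceeds
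\[
p(J_1)+db+p(J_2)=\frac{6(\mu-c)}{j+6}+(2^{j+1}-1)db\leq p(J),
\]
where we used $\mu-c\leq\mu\,(j+6)/(j+7)$.
\end{proof}

Apply the lemma to the whole list $J$, starting at $\A$. The public variables never change, so the repair ends at $\B$. Its length is less than
\[
R^{2^h}\leq2^{2^{96q}\log(34q)}\leq2^{2^{100q}}.
\]
Split each step into $r$ smaller steps: assign each changed variable to an agent who does not observe it, and in the $i$-th smaller step change those assigned to agent $i$. Consecutive valuations now agree on the observables of some agent.

It remains to count violations. A variable that is violated in a member of the repair is public, or belongs to $\vio(\B)$, or belongs to $\vio(\A)$, or is newly unsettled. There are at most $k/2+p(J)$ such variables. An intermediate valuation differs from a member of the repair on at most $b$ variables, which adds at most $(d+1)b\leq2db$ violations. Since $\mu(J)\leq4dn$ and $h+6\geq96q$, the total is at most
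\[
\frac k2+\frac{24dn}{96q}+(2^h+1)\,db\ \leq\ \frac k2+\frac k4+\frac k4=k .
\]
By Lemma~\ref{lem:Tk}, we have a $k$-chain of the required length. \qed

\subsection{Two tools for the constructions}

The first tool reduces any bounded out-degree to $2$.

\begin{Lemma}[Copying]\label{lem:copy}
Let $M$ have size $n$ and out-degree at most $\Delta\geq1$. By adding endogenous variables that copy others, one obtains a system $M^*$ of size at most $(\Delta+1)n$ and out-degree at most $2$, with the same observables, such that restriction to the old variables
\begin{enumerate}
\item maps the undisturbed valuations of $M^*$ onto those of $M$;
\item maps valuations with at most $k$ violations to valuations with at most $\Delta k$ violations, and hence $k$-chains to $\Delta k$-chains.
\end{enumerate}
If $M$ is recursive, so is $M^*$.
\end{Lemma}
\begin{proof}
For each variable $V$ with children $Z_1,\dots,Z_s$, add variables $V^1,\dots,V^s$ with the range of $V$ and the equations $V^1=V$ and $V^{i+1}=V^i$. Let $Z_i$ read $V^i$ in place of $V$. Then \textit{(i)} is immediate. For \textit{(ii)}, a variable $Z$ is violated in the restriction only if it was violated already or a copy of one of its parents was. Each violated copy accounts for at most $\Delta$ variables $Z$.
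\end{proof}

The second tool is a standard way of sampling a large set of variables. From now on, $\eps=1/32$. A non-empty list of elements of a set $X$, with repetitions allowed, is \emph{accurate} for $S\subseteq X$ if the proportion of its entries that lie in $S$ is within $\eps/4$ of $|S|/|X|$.

\begin{Lemma}[Sampling]\label{lem:sample}
There is a constant $D$ with the following property. If $N\geq1$ and $|X|,|Y|\in\{N,2N,3N,4N\}$, then each element of $Y$ can be given a non-empty list of elements of $X$ so that each element of $X$ occurs in at most $D$ lists and, for every $S\subseteq X$, fewer than $\eps N$ lists are inaccurate for $S$.
\end{Lemma}
\begin{proof}
We use the existence of expanders \cite[Chapter 21]{AB}: for every $\lambda>0$ there is a $D_0$ such that, for every $t$, some $D_0$-regular multigraph on $t$ vertices has a normalized adjacency matrix of norm at most $\lambda$ on the vectors with sum zero. Suppose that a set of vertices has density $\alpha$, and let $\alpha_y$ be its proportion among the neighbours of $y$. Applying the matrix to the indicator of the set minus $\alpha$ gives $\sum_y(\alpha_y-\alpha)^2\leq\lambda^2t$.

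Take $t=12N$ and $192\lambda^2<\eps^3$. Map the vertices onto $X$ with fibres of equal size, identify $Y$ with a set of vertices, and let the list of $y$ consist of the images of its neighbours. At most $12N\lambda^2/(\eps/4)^2<\eps N$ lists are inaccurate, and $D=12D_0$ will do.
\end{proof}

When lists are chosen in this way, we say that $Y$ \emph{samples} $X$.

\subsection{Proof of Theorem \ref{thm:construction}}\label{app:construction}

Fix an integer $N_0\geq1$. A \emph{gadget} of level $j$ has $2^jN_0$ \emph{inputs} and equally many \emph{outputs}; this number is its \emph{width}. A gadget of level $0$ is a set of $N_0$ variables, each both an input and an output.

A gadget $G$ of level $j+1$ and width $2N$ consists of $2N$ new inputs $I$, of $2N$ new outputs $W$, and of two disjoint gadgets $G'$ and $G''$ of level $j$. Write $I',I''$ for their inputs and $W',W''$ for their outputs. The parts are connected as follows, using Lemma~\ref{lem:sample} with the parameter $N$:
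\begin{equation}\label{eq:wiring}
I'\text{ samples }I,\qquad I''\text{ samples }I\cup W',\qquad W\text{ samples }I\cup W'\cup W''.
\end{equation}
By induction, a gadget of level $j$ and width $N$ has $(2j+1)N$ variables. It is acyclic, and each variable occurs in at most $3D$ lists.

We turn a gadget into a causal model. Its own inputs are exogenous and binary. Every other variable \emph{records} its list: its range is the product of the ranges of the entries, and its structural function returns the tuple of their values. Thus, if two valuations differ on an entry in the list of $V$, and $V$ is violated in neither, then they differ on $V$.

For a gadget $G$ occurring in this model, let $e_G(\A)$ be the number of variables of $G$, other than its inputs, that are violated in $\A$. The next lemma is the central step. It bounds the length of a sequence and its violations through one sum. Violations in the two halves of a gadget add, so their contributions to that sum multiply.

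\begin{Lemma}[Rigidity]\label{lem:rigid}
Let $\rho>1$, and suppose that $N_0=1$ or $\rho^{\eps N_0}\leq2$. Let $G$ be a gadget of width $w$ in the model, and let $\A_1,\dots,\A_t$ be valuations such that
\begin{enumerate}
\item $\sum_{i=1}^t\rho^{\,e_G(\A_i)}\leq\rho^{\,\eps w}$;
\item consecutive valuations differ on at most half of the outputs of $G$.
\end{enumerate}
Then any two of the valuations differ on at most half of the inputs of $G$.
\end{Lemma}
\begin{proof}
We use induction on the level. At level $0$ the inputs are the outputs. If $N_0=1$, then \textit{(ii)} says that the single variable never changes. Otherwise \textit{(i)} gives $t\leq2$, and \textit{(ii)} is the conclusion.

Now let $G$ have width $2N$, with its parts named as above. By \textit{(i)}, $e_G(\A_i)\leq2\eps N$ for every $i$. We first show the following.

\smallskip\noindent\textbf{Claim.}
\emph{Let $Y$ sample $X$ in \eqref{eq:wiring}. If two members of the sequence differ on at most half of $Y$, then they differ on at most $\eps N$ variables of $X$.}

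\smallskip
Suppose that they differ on a set $S\subseteq X$ with $|S|>\eps N$. Then $|S|/|X|>\eps/4$, so every list that is accurate for $S$ meets $S$. Hence the two valuations can agree on a variable of $Y$ only if its list is inaccurate or it is violated in one of them. There are fewer than $\eps N+4\eps N<|Y|/2$ such variables. This contradiction proves the claim.

By the claim for $W$ and by \textit{(ii)},
\begin{equation}\label{eq:step}
\text{consecutive valuations differ on at most $\eps N$ variables of }I\cup W'\cup W''.
\end{equation}
Put $L=\rho^{\eps N}$, $x_i=\rho^{\,e_{G'}(\A_i)}$ and $y_i=\rho^{\,e_{G''}(\A_i)}$. Since $e_{G'}+e_{G''}\leq e_G$, condition \textit{(i)} gives
\begin{equation}\label{eq:product}
\sum_ix_iy_i\leq L^2 .
\end{equation}
Cut the sequence into consecutive \emph{segments}, closing a segment as soon as the sum of its $y_i$ exceeds $L$. Call a segment closed in this way \emph{full}. Only the last segment can fail to be full.

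\smallskip\noindent\textbf{Within a segment.}
Delete the last member of a segment. The sum of the remaining $y_i$ is at most $L$, so by \eqref{eq:step} the inductive hypothesis for $G''$ applies to the remaining members. Any two of them therefore differ on at most half of $I''$. By the claim, they differ on at most $\eps N$ variables of $I\cup W'$. Using \eqref{eq:step} for the deleted member, any two members of the segment differ on at most $2\eps N$ of these variables. Using it once more at the boundary between two segments, we obtain:
\begin{equation}\label{eq:adjacent}
\begin{array}{c}
\text{members of the same segment, or of adjacent segments,}\\
\text{differ on at most $5\eps N$ variables of }I\cup W'.
\end{array}
\end{equation}
If no segment is full, there is only one segment and we are done.

\smallskip\noindent\textbf{Across segments.}
In each full segment $Q$, choose as its \emph{representative} a member with the least $x_i$, and call this least value $x_Q$. By \eqref{eq:product},
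\[
L\sum_Qx_Q\ \leq\ \sum_Q\sum_{i\in Q}x_iy_i\ \leq\ L^2 .
\]
So the sequence of representatives satisfies \textit{(i)} for $G'$. It satisfies \textit{(ii)} by \eqref{eq:adjacent}, since $5\eps N\leq N/2$. By the inductive hypothesis, any two representatives differ on at most half of $I'$. By the claim, they differ on at most $\eps N$ variables of $I$.

Every member of the sequence has a representative in its own segment or in an adjacent one. By \eqref{eq:adjacent}, any two members therefore differ on at most $5\eps N+\eps N+5\eps N\leq N=|I|/2$ variables of $I$.
\end{proof}

Put $k'=3Dk$. Consider the model of a gadget $G$ of level $j\geq1$ and width $N=2^jN_0\geq64k'$. Split its outputs into two equal halves, and let each agent observe one of them. Then no variable is public, and every $k'$-chain satisfies \textit{(ii)} of Lemma~\ref{lem:rigid}. Each member of the chain has $e_G\leq k'\leq\eps N/2$. So a chain of length $t$ also satisfies \textit{(i)} if
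\[
t+1\leq\rho^{\,\eps N/2}.
\]
If $N_0=1$, we can achieve this for any $t$ by taking $\rho$ large. For general $N_0$ we can take $\rho=2^{1/(\eps N_0)}$, and the condition becomes $t+1\leq2^{2^{j-1}}$. In either case, the lemma shows that $\phi_\A$ holds at the end of every such chain from $\A$.

It remains to choose the parameters. Let $j_1=\lceil\log(64k')\rceil$ and $j_2=\lceil\log\log m\rceil+2$, with $j_2=\infty$ if $m=\infty$. If $j_1\leq j_2$, take $j=j_1$ and $N_0=1$. Otherwise take $j=j_2$ and $N_0=\lceil64k'/2^j\rceil$; then $2^{2^{j-1}}\geq m^2\geq m+1$. In both cases $64k'\leq N\leq128k'$, and $\phi_\A$ holds at the end of every $k'$-chain of length at most $m$ from $\A$. The size is
\[
(2j+1)N=O\big(k\cdot\min\{\log k,\log\log m\}\big).
\]
Lemma~\ref{lem:copy} with $\Delta=3D$ now gives the required model. \qed

\subsection{Proof of Theorem \ref{thm:binary}}\label{app:binary}

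We use different gadgets, in which all variables are binary. A gadget of level $0$ is a single variable, both input and output. A gadget of level $j+1$ has three new sets $I,Y,W$ of $2N$ variables each, where $N=2^j$, and two gadgets $G',G''$ of level $j$. Its inputs are $I$ and its outputs are $W$. It consists of two \emph{phases}, one from $I$ through $G'$ to $Y$ and one from $Y$ through $G''$ to $W$.

A phase from $X$ through $H$ to $X^+$ is defined as follows, with ties in majorities resolved as $0$.
\begin{itemize}
\item The inputs of $H$ sample $X$, and each takes the majority value of its list.
\item The set $X^+$ samples $X$ and, separately, the outputs of $H$, so each of its variables has two lists. If at least $3/4$ of the entries in the first list have the same value, the variable takes that value. Otherwise it takes the majority value of the second list.
\end{itemize}
A gadget of level $j$ has $(3j+1)2^j$ variables and out-degree at most $2D$. The inputs of the outermost gadget are exogenous. Define $e_G$ as before. A set of variables \emph{leans to} $a\in\{0,1\}$ in a valuation if at least $7/8$ of them have the value $a$.

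\begin{Lemma}\label{lem:lean}
Let $G$ have level $j$ and let $e_G(\A)\leq\eps2^j$. Then in $\A$ the outputs of $G$ lean to some value. If the inputs lean to $a$, so do the outputs.
\end{Lemma}
\begin{proof}
Level $0$ is trivial. Let $G$ have level $j+1$, so that $e_G(\A)\leq2\eps N$, and consider one of its phases. Call an input of $H$ or a variable of $X^+$ \emph{sound} if it is not violated and each of its lists is accurate for the set of sampled variables with value $1$. In each of these two sets, fewer than $4\eps N=N/8$ variables are unsound. We make two observations.

\smallskip\noindent\textbf{(a)} \emph{If $X$ leans to $a$, so does $X^+$.}
A sound variable of $X^+$ finds the value $a$ in a proportion of at least $7/8-\eps/4>3/4$ of its first list.

\smallskip\noindent\textbf{(b)} \emph{If $e_H(\A)\leq\eps N$, then $X^+$ leans to some value.}
Suppose first that some value $a$ is taken by at least $5/8$ of $X$. Then all sound inputs of $H$ have the value $a$, so by induction the outputs of $H$ lean to $a$. A sound variable of $X^+$ finds a majority for $a$ in both lists, and so it takes the value $a$. Suppose next that there is no such value. Then every sound variable of $X^+$ follows its second list. By induction the outputs of $H$ lean to some value, and all these variables take it.

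\smallskip
If $I$ leans to $a$, then so does $W$, by applying (a) twice. In general, at least one of $e_{G'}(\A)$ and $e_{G''}(\A)$ is at most $\eps N$. In the first case $Y$ leans to some value by (b), and then $W$ does by (a). In the second case $W$ does by (b).
\end{proof}

Put $k'=2Dk$ and take the least $j$ with $\eps2^j\geq k'$. Let the two agents observe complementary halves of the outputs. By Lemma~\ref{lem:lean}, the outputs lean to some value in every valuation of $\T^{k'}$. That value is taken by at least $3/4$ of each half, so it is constant along $k'$-chains. It is $0$ in the undisturbed valuation with all inputs $0$, and $1$ in the one with all inputs $1$. So no $k'$-chain joins these two. The size is $O(k\log k)$, and Lemma~\ref{lem:copy} with $\Delta=2D$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:feedback}}\label{app:feedback}

We use the unique-neighbour argument familiar from expander codes \cite{SS}. Let each of $N$ variables $V_1,\dots,V_N$ choose seven \emph{targets} among them, independently and uniformly. Expose the $7s$ choices of a set of $s$ variables one at a time. Each repeats an earlier one with probability at most $7s/N$. So the probability that some set of size $s$ has at least $2s$ repetitions is at most
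\[
\binom Ns\,2^{7s}\Big(\frac{7s}{N}\Big)^{2s}\leq\Big(\frac{2^7\cdot49\,e\,s}{N}\Big)^s\leq4^{-s},
\]
provided that $s\leq\delta N$ for a small absolute constant $\delta>0$. Since $\sum_{s\geq1}4^{-s}<1$, we can fix targets for which this happens for no $s$ with $1\leq s\leq\delta N$.

Draw an edge from each variable to each of its targets other than itself. A set $S$ of size $s\leq\delta N$ has at least $5s$ distinct targets, and at least $3s$ of them are chosen just once. Therefore:
\begin{equation}\label{eq:unique}
\text{at least $2s$ variables outside $S$ receive exactly one edge from $S$.}
\end{equation}

Let all ranges be a prime field. Choose a non-zero element $\gamma$ of it such that $\mathrm{Id}-\gamma P$ is invertible for every square $0/1$ matrix $P$ of dimension at most $N$. This is possible in a large enough field, because the determinants form a finite set of integer polynomials in $\gamma$ with constant term $1$. With one exogenous variable $U$, use the equations
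\[
V_1=U+\gamma\sum_{V_i\to V_1}V_i,\qquad V_j=\gamma\sum_{V_i\to V_j}V_i\quad(j\neq1).
\]
Add two copies of every $V_j$, one observed by each agent. Call the result $M$. It has size $3N+1$, out-degree at most $9$ and no public variable. Let $M^*$ be given by Lemma~\ref{lem:copy}.

Both systems are uniquely solvable. After any intervention, each copy equals either its original or a constant. The $V_j$ that were not intervened on then satisfy a linear system with a matrix $\mathrm{Id}-\gamma P$, which has exactly one solution.

Put $k'=9k$ and $N=\lceil3k'/\delta\rceil$. For a valuation $\A$ of $M$, let $s(\A)$ be the number of $V_j$ with a non-zero value. If $s(\A)\leq\delta N$, apply \eqref{eq:unique} to the set of these variables. Each variable that it provides has the value $0$ and exactly one non-zero parent among the $V_i$, so it is violated unless it is $V_1$. Hence
\begin{equation}\label{eq:gap}
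s(\A)\leq\delta N\quad\text{implies}\quad 2s(\A)-1\leq|\vio(\A)| .
\end{equation}
In particular, no valuation in $\T^{k'}$ has $k'<s(\A)\leq3k'$.

A step of a $k'$-chain changes at most $2k'$ of the $V_j$. Indeed, some agent sees no change, so her copy of each changed $V_j$ is violated before or after the step. Thus every $k'$-chain from the all-zero valuation, which is undisturbed, keeps $s\leq k'$. The undisturbed valuation with $U=1$ has $s\geq1$ by the equation for $V_1$, and hence $s>\delta N>k'$ by \eqref{eq:gap}. So no $k'$-chain joins the two. By Lemma~\ref{lem:copy} and Proposition~\ref{prop:chain}, $M^*$ sustains common knowledge against $k$ interventions, and its size is $O(k)$. \qed

\end{document}
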